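\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[margin=27mm]{geometry}

\newcommand\eps\varepsilon
\newcommand\speps{{\rm spec}_\eps}
\newcommand\Speps{{\rm Spec}_\eps}
\newcommand\clos{{\rm clos}\,}
\newcommand\re{{\rm Re}\,}
\newcommand\C{{\mathbb C}}
\newcommand\Z{{\mathbb Z}}
\newcommand\N{{\mathbb N}}
\newcommand\D{{\mathbb D}}
\newcommand\cB{{\mathcal B}}
\newcommand\bA{{\mathbf A}}
\newcommand\one{{\mathbf 1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf Finite sections with block entries: plateaus of the resolvent\\ norm and the range of the pseudospectral formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\footnotesize
{\sc Abstract.}
Lindner and Schmeckpeper describe the $\limsup$ of the pseudospectra of finite sections in terms of stability indicators. We ask how far their formula extends to $\ell^p(\Z^d,Y)$ with $p\in[1,\infty]$. For $d=1$, $\dim Y<\infty$ and bounded bandwidth, it holds whatever the norm on $Y$. For every $p$ and suitable finite-dimensional $Y$, it fails for a band operator over $\Z^2$, and also for an exponentially decaying perturbation, of rank at most two, of a band operator over $\Z$. For $p=\infty$, $d=1$ and $\dim Y<\infty$, it holds for all band-dominated sequences if and only if $Y^*$ is complex uniformly convex. It fails on $\ell^\infty(\Z,\ell^1)$, which settles a case left open by these authors.
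\end{quote}

\noindent
{\it Mathematics subject classification (2020):} 47A10; Secondary 47B37, 46B20.\\
{\it Keywords and phrases:} finite sections, pseudospectrum, band operator, complex convexity

\section{Introduction}
Let $A$ be a bounded operator on $\ell^p(\Z^d,Y)$, where $Y$ is a complex Banach space, and let $P_n$ be the cut-off to $\{-n,\dots,n\}^d$. To compute the pseudospectra
\[
\speps A=\{\lambda:\|(A-\lambda)^{-1}\|>1/\eps\},\qquad
\Speps A=\{\lambda:\|(A-\lambda)^{-1}\|\ge 1/\eps\},
\]
one often replaces $A$ by its pure finite sections $A_n=P_nAP_n$, or by another bounded sequence of operators $A_n$ on ${\rm im}\,P_n$. As usual, the norm of a non-existent inverse is $\infty$.
\medskip

{\bf The formula.\ }
With a band-dominated sequence $(A_n)$, assumed rich if $\dim Y=\infty$, Lindner and Schmeckpeper \cite{LS} associate a set $\cB$ of {\sl stability indicators}. By \cite[Props.~4.3, 5.7 and \S8]{LS}, which build on \cite{HLS},
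\begin{equation}\label{eq:N}
N(\lambda)\ :=\ \limsup_{n\to\infty}\|(A_n-\lambda)^{-1}\|\ =\ \max_{B\in\cB}\|(B-\lambda)^{-1}\|.
\end{equation}
Hence $\bigcup_{B}\speps B=\{N>1/\eps\}$ and $\bigcup_{B}\Speps B=\{N\ge1/\eps\}$. Their pseudospectral formula \cite[Prop.~4.5]{LS} therefore reads
\begin{equation}\tag{F}\label{F}
\clos\{N>1/\eps\}\ =\ \limsup\speps A_n\ =\ \limsup\Speps A_n\ =\ \{N\ge 1/\eps\},
\end{equation}
where the $\limsup$ of a set sequence is its set of partial limits. We work with \eqref{F} in this form. The second equality in \eqref{eq:N} is needed only to translate our results back to indicators.
\medskip

{\bf Three questions.\ }
The proof of \eqref{F} for $Y=\C$ uses the fact that a resolvent norm is never constant on an open set. In \cite[\S8.2]{LS}, this fact is taken to be automatic on $\ell^p(\Z,Y)$ if $\dim Y<\infty$; compare \cite[\S2]{CCL} for $p=2$. For $\dim Y=\infty$, it is deduced from complex convexity of $Y$, but only when $p<\infty$. This raises three questions.

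\smallskip\noindent
\begin{tabular}{p{3mm}ll}
&(Q1)&Is $\dim Y<\infty$ really enough for \eqref{F}?\\
&(Q2)&Does the answer depend on $d$?\\
&(Q3)&Can one have $p=\infty$ and $\dim Y=\infty$ together?
\end{tabular}
\medskip

{\bf Our results.\ }
Write $\D_r=\{|\lambda|\le r\}$. We say that $A$ {\sl has a plateau} if, for some $\eps,r>0$,
\begin{equation}\label{eq:plateau}
\lim_{n\to\infty}\|(P_nAP_n-\lambda)^{-1}\|\ =\ \|(A-\lambda)^{-1}\|\ =\ 1/\eps,\qquad\lambda\in\D_r .
\end{equation}
A plateau makes \eqref{F} fail for the pure finite sections. Moreover, no other formula in terms of the indicators can then describe $\limsup\Speps A_n$ for all band-dominated sequences (Lemma~\ref{lem:plateau}). For {\sl every} $p\in[1,\infty]$, the answers to (Q1) and (Q2) are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
$\dim Y<\infty$ & $d=1$ & $d\ge2$\\
\hline
bounded bandwidth & \eqref{F} holds for all $Y$ & plateau, with $\dim Y=10$\\
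band-dominated & plateau, with $\dim Y\le4$ & plateau, with $\dim Y=10$\\
\hline
\end{tabular}
\end{center}
The positive entry is Theorem~\ref{thm:band}, and the others are Theorem~\ref{thm:sharp}. The example for $d=1$ differs from a band operator only by an exponentially decaying matrix of rank at most two. So the assertion in \cite[\S8.2]{LS} needs a further hypothesis. The scalar results of \cite{LS} are not affected.

Theorem~\ref{thm:end} answers (Q3). On $\ell^\infty(\Z,Y)$, formula \eqref{F} holds if $Y^*$ is complex uniformly convex, and for $\dim Y<\infty$ this condition is also necessary. Convexity of $Y$ itself does not suffice. For $Y=(\C^2,\|\cdot\|_1)$, $Y=\ell^1$ and $Y=L^1[0,1]$, we construct a rich band-dominated $A$ such that $\Speps(P_nAP_n)$ eventually misses a whole disc inside $\Speps A$.
\medskip

{\bf History: level sets of the resolvent norm.\ }
Globevnik \cite{Gl76} proved that the resolvent norm of a bounded operator on a complex uniformly convex space is not constant on any open set. Böttcher \cite{Bo} brought such results into the study of finite sections on $L^p$. Shargorodsky \cite{Sh} covered spaces with complex uniformly convex dual. He also found the first counterexample, a weighted shift on a specially normed sequence space. It was refined in \cite{SS} and by Davies and Shargorodsky \cite{DS}, whose example on $\ell^1\oplus_\infty\C$ \cite[Thm.~3.1]{DS} is the closest relative of our case $Y=\ell^1$. The same hypothesis on level sets appears in the convergence theory of \cite{BS}. For recent work in Hilbert spaces, where bounded operators have no plateaus, see \cite{CLS,CGJ}.
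\medskip

{\bf What is new here?\ }
Theorem~\ref{thm:band} assumes no convexity at all. It applies to spaces on which the results of \cite{Gl76,Sh} are unavailable and, as we show, false for general bounded operators. Convexity is replaced by a dimension count that works only for $d=1$. Our counterexamples borrow Shargorodsky's idea of a shift with one small weight. Unlike the earlier ones, they live on $\ell^p$-sums of copies of one finite-dimensional space, and their finite sections are stable. We know of no earlier result in which the existence of plateaus depends on bandedness or on the lattice dimension.

\section{Two examples}
The following examples explain the mechanism. The later proofs do not depend on them.

\begin{example}{\bf (weighted shift)\ }
Give $\ell^2(\Z)$ the norm $\max(\|x'\|_2,|x_1|)+|x_0|$, where $x'$ collects the coordinates other than $x_0$ and $x_1$. Let $Be_{k+1}=e_k$ for $k\ne0$ and $Be_1=\eta e_0$, with $0<\eta<\frac13$. Then
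\[
(B-\lambda)^{-1}e_0=\eta^{-1}(e_1+\lambda e_2+\lambda^2e_3+\cdots),
\]
and for small $\lambda$ the maximum in the norm hides all terms that depend on $\lambda$. Indeed, $\|(B-\lambda)^{-1}\|=1/\eta$ near $0$, by \cite[Thm.~2.4]{DS}. With this space as $Y$, the operator ${\rm diag}(\dots,B,B,\dots)$ has a plateau. So Theorem~\ref{thm:band} needs $\dim Y<\infty$.
\end{example}

\begin{example}{\bf (hiding site by site)\ }
Let $Y=\C^2$ carry the maximum norm. The sequence $v(\lambda)=\big((2^{-j},\lambda^j)\big)_{j\in\N}$ has constant norm in $\ell^p(\N,Y)$ for $|\lambda|\le\frac12$. If $v(\lambda)=(A-\lambda)^{-1}\xi$, then its Taylor coefficients satisfy $Au^{k+1}=u^k$. But $u^1$ lives at one site and $u^0$ at all sites, so $A$ is not banded.

A band operator would have to do this spreading gradually, with $u^k$ present within distance $O(k)$ of every site. Heuristically, $u^k$ then occupies a density $k^{-d}$ of the coordinates, and $\sum_k k^{-d}$ is finite exactly when $d\ge2$. Sections~\ref{sec:band} and~\ref{sec:forest} turn the two halves of this observation into proofs.
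\end{example}

\section{Tools and notations}
{\bf Operators.\ }
A {\sl band operator} is given by a matrix with uniformly bounded entries $A_{ij}\in L(Y)$ that vanish for $|i-j|_\infty>w$. We call $w$ the bandwidth. Norm limits of band operators are {\sl band-dominated}, and they are {\sl rich} if their entries form a relatively compact set. A {\sl band sequence} is a bounded sequence of band operators with a common bandwidth.

We write $a\otimes\psi$ for $z\mapsto\psi(z)a$. If $R=B^{-1}$, the Sherman--Morrison formula says that
\begin{equation}\label{eq:SM}
(B-a\otimes\psi)^{-1}=R+\frac{Ra\otimes\psi R}{1-\psi(Ra)},\qquad\text{provided }\psi(Ra)\ne1 .
\end{equation}

{\bf Transposition.\ }
For $\dim Y<\infty$ and $p<\infty$, the adjoint of a matrix on $\ell^p(\Z^d,Y)$ is its transpose on $\ell^{p'}(\Z^d,Y^*)$. Transposition preserves bandwidth, rank, decay of entries and resolvent norms. It also commutes with taking finite sections.
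\medskip

{\bf Complex convexity.\ }
A Banach space $Z$ is {\sl complex uniformly convex} if $\|a_n\|\to1$ and $\max_{|\zeta|\le1}\|a_n+\zeta b_n\|\to1$ imply $b_n\to0$. For $\dim Z<\infty$, compactness shows that this fails exactly when $\|a+\zeta b\|\le1=\|a\|$ for some $a$, some $b\ne0$ and all $|\zeta|\le1$. All $L^1$ spaces are complex uniformly convex \cite{Gl75}. If $Z$ is complex uniformly convex, then so is $\ell^1(\Z,Z)$ \cite{DHM,BK}.
\medskip

{\bf Local maxima of $N$.\ }
The functions $\lambda\mapsto1/\|(A_n-\lambda)^{-1}\|$ are Lipschitz with constant $1$. We use this in the next two lemmas.

\begin{lemma}\label{lem:max}
Let $(A_n)$ be a bounded sequence of operators on nonzero Banach spaces.

{\bf a)} If $N$ has no finite local maximum, then \eqref{F} holds for all $\eps>0$.

{\bf b)} Let $N\le N(0)<\infty$ on $\D_r$. Along a subsequence, there are vectors $\xi_n$ of norm $1/N(0)$ such that $v_n(\lambda):=(A_n-\lambda)^{-1}\xi_n$ is holomorphic near $\D_r$ and
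\begin{equation}\label{eq:vn}
\|v_n(0)\|\to1,\qquad \max_{\lambda\in\D_r}\|v_n(\lambda)\|\to1 .
\end{equation}
\end{lemma}
\begin{proof}
{\bf a)} Each set in \eqref{F} is contained in the next. The first inclusion holds because a $\limsup$ of sets is closed, and the last by the Lipschitz property. A point of the last set outside the first is a local maximum of $N$ with value $1/\eps$.

{\bf b)} By equicontinuity, $\limsup_n\max_{\D_r}\|(A_n-\lambda)^{-1}\|\le N(0)$. Pass to a subsequence with $\|A_n^{-1}\|\to N(0)$ and choose almost norming vectors $\xi_n$ for $A_n^{-1}$.
\end{proof}

\begin{lemma}\label{lem:plateau}
Let $A$ satisfy \eqref{eq:plateau} and put $A_n=P_nAP_n$. Then \eqref{F} fails for $(A_n)$. Moreover, there are numbers $t_n^\pm\to1$ such that, for large $n$,
\[
\Speps(t_n^+A_n)\cap\D_{r/2}=\varnothing\qquad\text{and}\qquad \D_{r/2}\subset\speps(t_n^-A_n).
\]
\end{lemma}
\begin{proof}
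The point $0$ lies in the last set of \eqref{F} but not in the first. By equicontinuity,
\[
\delta_n:=\max_{\lambda\in\D_r}\big|\,\eps\|(A_n-\lambda)^{-1}\|-1\big|\ \to\ 0 .
\]
For large $n$, put $t_n^\pm=1\pm(\delta_n+1/n)$, and use $\|(tA_n-\lambda)^{-1}\|=t^{-1}\|(A_n-\lambda/t)^{-1}\|$.
\end{proof}

The sequences $(t_n^\pm A_n)$ differ from $(A_n)$ by null sequences. So they have the same stability indicators, although their pseudospectra have different $\limsup$'s.
\medskip

{\bf Localization.\ }
The next lemma is a standard partition-of-unity argument.

\begin{lemma}\label{lem:loc}
Let $p<\infty$ and $\dim Y<\infty$. Let $A$ be band-dominated, and let $A'$ differ from $A$ in finitely many entries. If their pure finite sections are $A_n$ and $A_n'$, and
\[
\sup_n\|(A_n'-\lambda)^{-1}\|\ \le\ \|(A-\lambda)^{-1}\|\ =:\ K<\infty,
\]
then $\|(A_n-\lambda)^{-1}\|\to K$.
\end{lemma}
\begin{proof}
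Choose $O(1/n)$-Lipschitz functions $\chi_1,\chi_2\ge0$ on $\Z^d$ with $\chi_1^p+\chi_2^p=1$, where $\chi_1=1$ for $|j|_\infty\le n/4$ and $\chi_1=0$ for $|j|_\infty\ge n/2$. Their commutators with $A$ and $A'$ tend to zero in norm. For unit vectors $z=P_nz$, we therefore have, uniformly in $z$,
\[
\chi_1(A_n-\lambda)z=(A-\lambda)\chi_1z+o(1),\qquad
\chi_2(A_n-\lambda)z=(A_n'-\lambda)\chi_2z+o(1).
\]
Adding $p$-th powers of norms gives $\|(A_n-\lambda)z\|\ge1/K-o(1)$. As $A_n$ is a finite matrix, $\limsup\|(A_n-\lambda)^{-1}\|\le K$. The inequality $\liminf\|(A_n-\lambda)^{-1}\|\ge K$ follows from $(A_n-\lambda)P_nz\to(A-\lambda)z$ for all $z$.
\end{proof}

{\bf A block model.\ }
Let $T$, its transpose $T^\top$ and $E$ be bounded on a sequence space $H$. On pairs $(x,y)\in H\oplus H$, put
\[
\bA(T,E):=\begin{pmatrix}T&-I\\E&T^\top\end{pmatrix}.
\]
The block $-I$ is what will keep our finite sections invertible.

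\begin{lemma}\label{lem:block}
{\bf a)} If $\|T\|$, $\|T^\top\|$ and $\|(E+T^\top T)^{-1}\|$ are at most $c$, then $\|(\bA(T,E)-\lambda)^{-1}\|\le C$ on $\D_{r_0}$, where $C$ and $r_0\in(0,\frac12]$ depend only on $c$.

{\bf b)} If $T\omega=\lambda\omega$, then $(\bA(T,E)-\lambda)(\omega,0)=(0,E\omega)$.
\end{lemma}
\begin{proof}
Put $M(\lambda)=E+(T^\top-\lambda)(T-\lambda)$. The equation $(\bA(T,E)-\lambda)(x,y)=(f,g)$ is equivalent to
\begin{equation}\label{eq:solve}
M(\lambda)x=g+(T^\top-\lambda)f,\qquad y=(T-\lambda)x-f .
\end{equation}
Since $M(\lambda)=M(0)+O(|\lambda|)$, a Neumann series proves a). Part b) is immediate.
\end{proof}

\section{Establishing (F) for band sequences over $\Z$}\label{sec:band}

\subsection{A dimension count}
The following lemma is purely algebraic. No growth condition is imposed on the sequences.

\begin{lemma}\label{lem:count}
Let $\dim Y<\infty$, let $B$ be a band matrix over $\Z$ with entries in $L(Y)$, and let $u^0,u^1,\ldots\in Y^\Z$ satisfy $Bu^{k+1}=u^k$ for all $k\ge0$. Suppose that, at every $j\in\Z$, either $u_j^k=0$ for all $k\ge0$, or there is $g_j\in Y^*$ with
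\[
g_j(u_j^0)\ne0\qquad\text{and}\qquad g_j(u_j^k)=0\quad\text{for all }k\ge1 .
\]
Then $u^0=0$.
\end{lemma}
\begin{proof}
Suppose that $u^0\ne0$. Delete all sites of the first kind, with their rows and columns, and renumber the others consecutively. This preserves the equations and does not increase the bandwidth. So we may assume that the index set is a nonempty interval $J$, that all sites are of the second kind, and that the bandwidth is at most $w$, where $w\ge1$.

For $j\in J$ and $k\ge0$, consider the functional
\[
\gamma_{j,k}(x):=g_j\big((B^kx)_j\big),
\]
which we call of {\sl order} $k$. It involves only the sites in $[j-wk,j+wk]$. We have $\gamma_{j,k}(u^k)\ne0$, whereas $\gamma_{i,l}(u^k)=g_i(u_i^{k-l})=0$ for all $i\in J$ and $l<k$. Hence
\begin{equation}\label{eq:indep}
\text{no $\gamma_{j,k}$ is a linear combination of functionals $\gamma_{i,l}$ of lower order.}
\end{equation}
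If $J$ is finite, this already contradicts $\dim Y^J<\infty$.

Let $J$ be infinite. For an interval $Q\subset J$ of $2w\cdot2^n$ sites, let $F(Q)$ be the span of all $\gamma_{j,k}$ with $[j-wk,j+wk]\cap\Z\subset Q$. The orders that occur are exactly $0,\dots,2^n-1$. We claim that
\[
\dim F(Q)\ \ge\ n\,2^{n-1}.
\]
This is trivial for $n=0$. An interval $Q$ of $2w\cdot 2^{n+1}$ sites has two halves $Q_1$ and $Q_2$. The sum $F(Q_1)+F(Q_2)$ is direct, because the two spaces involve disjoint sets of sites. It is spanned by functionals of order less than $2^n$. By \eqref{eq:indep}, each of the orders $2^n,\dots,2^{n+1}-1$ adds at least one further dimension. So $\dim F(Q)\ge2\cdot n2^{n-1}+2^n=(n+1)2^n$, which proves the claim.

On the other hand, $\dim F(Q)\le2w\cdot2^n\dim Y$. This is a contradiction for $n>4w\dim Y$.
\end{proof}

\subsection{From almost norming vectors to exact chains}
\begin{theorem}\label{thm:band}
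Let $Y$ be any finite-dimensional normed space and $p\in[1,\infty]$. Every band sequence over $\ell^p(\Z,Y)$ satisfies \eqref{F} for all $\eps>0$. Moreover, the resolvent norm of a band operator on $\ell^p(\Z,Y)$ is not constant on any nonempty open subset of its resolvent set.
\end{theorem}
\begin{proof}
Let $(A_n)$ be a band sequence on spaces $\ell^p(J_n,Y)$ with intervals $J_n\subset\Z$. We show that $N$ has no finite local maximum. The first assertion then follows from Lemma~\ref{lem:max} a), and the second from the case of a constant sequence.

By transposition, we may assume $p<\infty$. Suppose that there is a finite local maximum. After subtracting a multiple of the identity, it is at $0$. Take $v_n$ from Lemma~\ref{lem:max} b), and extend vectors and matrices by zero outside $J_n$.

{\sl Step 1: choosing a window.} As in the limit operator arguments of \cite{LSei,HLS}, we look for a site that represents the whole vector. Put $a_{n,j}=\|v_{n,j}(0)\|^p$, and let $m_{n,j}$ be the mean of $\|v_{n,j}(\lambda)\|^p$ over $|\lambda|=r$. Subharmonicity gives $a_{n,j}\le m_{n,j}$. By \eqref{eq:vn}, both $\sum_ja_{n,j}$ and $\sum_jm_{n,j}$ tend to $1$. Choose positive numbers $\delta_n\to0$ with $\sum_j(m_{n,j}-a_{n,j})\le\delta_n$, and put
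\[
b_{n,j}:=\sum_{i\in\Z}2^{-|i|}\Big(m_{n,j+i}+\frac{m_{n,j+i}-a_{n,j+i}}{\delta_n}\Big).
\]
Then $\sum_jb_{n,j}\le6+o(1)$. So, for large $n$, some site $j_n$ satisfies $b_{n,j_n}<7a_{n,j_n}$. Translate this site to $0$ and rescale $v_n$ so that $a_{n,0}=1$. Now
\begin{equation}\label{eq:window}
m_{n,j}\le7\cdot2^{|j|},\qquad m_{n,j}-a_{n,j}\le7\cdot2^{|j|}\delta_n,\qquad j\in\Z .
\end{equation}

{\sl Step 2: passing to the limit.} By \eqref{eq:window}, each family $(v_{n,j})_n$ is locally bounded in $|\lambda|<r$. Montel's theorem and a diagonal argument give a subsequence along which every $v_{n,j}$ converges locally uniformly to some $v_j$. We can also assume that the translated matrices converge entrywise to a band matrix $B$.

We have $\|v_0(0)\|=1$, and $(B-\lambda)v(\lambda)$ does not depend on $\lambda$. Thus the Taylor coefficients in $v(\lambda)=\sum_k\lambda^ku^k$ satisfy $Bu^{k+1}=u^k$ and $u^0\ne0$. Circular means of subharmonic functions increase with the radius. So \eqref{eq:window} also gives
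\begin{equation}\label{eq:mean}
\frac1{2\pi}\int_0^{2\pi}\|v_j(se^{it})\|^p\,dt\ \le\ \|v_j(0)\|^p,\qquad 0<s<r,\quad j\in\Z .
\end{equation}

{\sl Step 3: the contradiction.} If $v_j(0)=0$, then $v_j\equiv0$ by \eqref{eq:mean}. Otherwise, choose $g_j\in Y^*$ of norm one with $g_j(v_j(0))=\|v_j(0)\|$, and put $h=g_j\circ v_j$. By \eqref{eq:mean} and Hölder's inequality, the mean of $|h|$ over $|\lambda|=s$ is at most $h(0)$, which is the mean of $\re h$. So $h$ is real on this circle, hence constant. This means that $g_j(u_j^k)=0$ for all $k\ge1$, which contradicts Lemma~\ref{lem:count}.
\end{proof}

\section{When does (F) hold for $p\in\{1,\infty\}$?}\label{sec:end}

\begin{theorem}\label{thm:end}
Let $d=1$. Put $Z=Y$ if $p=1$, and $Z=Y^*$ if $p=\infty$.

{\bf a)} If $Z$ is complex uniformly convex, then every bounded sequence $(A_n)$ satisfies \eqref{F} for all $\eps>0$.

{\bf b)} Suppose that $\dim Y<\infty$ and $Z$ is not complex uniformly convex, or that $Y=W\oplus_{p'}W$ with a Banach space $W\ne\{0\}$. Then some rich band-dominated operator $A$ on $\ell^p(\Z,Y)$ has a plateau \eqref{eq:plateau} for which
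\[
\D_r\subset\Speps A,\qquad\text{but}\qquad\D_r\cap\Speps(P_nAP_n)=\varnothing\quad\text{for all large }n .
\]
If $\dim Y<\infty$, then $A$ is a band operator plus an exponentially decaying matrix of rank at most two.
\end{theorem}

Since $\ell^1$ and $L^1[0,1]$ are isometric to their own $\oplus_1$-squares, part b) covers both for $p=\infty$. Part a) is the argument of \cite{Gl76,Sh}, applied to a sequence.

\begin{proof}[Proof of a)]
After passing to adjoints if $p=\infty$, all $A_n$ act on subspaces of $\ell^1(\Z,Z)$. Suppose that $N$ has a finite local maximum, say at $0$, and take $v_n$ from Lemma~\ref{lem:max} b). For $|\zeta|\le1$,
\[
v_n(0)+\frac{r\zeta}2v_n'(0)=\frac1{2\pi}\int_0^{2\pi}v_n(r\zeta e^{it})(1+\cos t)\,dt
\]
has norm at most $1+o(1)$. Complex uniform convexity gives $v_n'(0)=A_n^{-2}\xi_n\to0$. This is impossible, since $(A_n)$ is bounded and $\|\xi_n\|$ is a positive constant.
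\end{proof}

\begin{proof}[Proof of b)]
{\sl Step 1: coordinates.} In all cases we can write $Z=U^m$, with $m\ge2$ and a Banach space $(U,|\cdot|)$, such that the norm of $Z$ is equivalent to the product norm and
\begin{equation}\label{eq:Z}
|z^1|\le\|z\|,\qquad\|(s,t,0,\dots,0)\|\le\max(|s|,|t|).
\end{equation}
If $Y=W\oplus_{p'}W$, then $Z=U\oplus_\infty U$ with $U=W$ or $U=W^*$. If $\dim Y<\infty$, take $U=\C$, vectors $a$ and $b\ne0$ with $\|a+\zeta b\|\le1=\|a\|$ for $|\zeta|\le1$, and a norming functional $g$ of $a$. Then $g(b)=0$, and we complete $a,b$ to a basis by vectors from $\ker g$.

We construct $A$ on $\ell^1(\Z,Z)$ as a {\sl scalar} matrix acting on the $U$-valued coordinates. The norm of such a matrix is comparable to its largest absolute column sum. So algebraic identities and estimates up to constants can be checked for $U=\C$. For $p=\infty$ we take the transposed matrix. All norms are preserved, because $\ell^1(\Z,Y^*)$ and $\ell^\infty(\Z,Y)$ norm each other.

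Among the coordinates $z_j^1,\dots,z_j^m$ at the sites $j\in\Z$, single out
\[
x_i:=z_i^2\quad(i\ge1),\qquad y_i:=z_0^i\quad(1\le i\le m),\qquad y_i:=z_i^1\quad(i>m).
\]
For $n\ge m$, the projection $P_n$ keeps exactly those $x_i$ and $y_i$ with $i\le n$.

{\sl Step 2: the operator.} Let $(Tx)_i=x_{i+m}$, and let $E$ be the projection onto the indices $i\le m$. Let $B'$ be the band operator that acts as $\bA(T,E)$ on $(x,y)$ and as the identity on all other coordinates. We have $E+T^\top T=I$, and the same identity holds for the finite sections with $n\ge m$. By Lemma~\ref{lem:block},
\[
R':=(B'-\lambda)^{-1}\qquad\text{and}\qquad R_n':=(B_n'-\lambda)^{-1}
\]
are bounded by some $C$ on a disc $\D_{r_0}$. Below, $|\lambda|\le r\le r_0$, and $C$ denotes constants independent of $n$, $\lambda$, $r$ and $\eta$.

Let $e_i$ be the unit sequences, and put
\[
\omega_i:=\sum_{k\ge0}\lambda^ke_{i+km}\quad(1\le i\le m),\qquad\psi(z):=x_1,\qquad\ell(z):=\sum_{k\ge0}\lambda^ky_{1+km}.
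\]
From $T\omega_i=\lambda\omega_i$ and $E\omega_i=e_i$ we obtain
\begin{equation}\label{eq:cols}
R'(0,e_i)=(\omega_i,0),\qquad\psi R'=\ell .
\end{equation}
For $0<\eta<1$, put $B:=B'-(1-\eta)(0,e_1)\otimes\psi$. By \eqref{eq:SM},
\begin{equation}\label{eq:RB}
(B-\lambda)^{-1}=R'+(\eta^{-1}-1)\,(\omega_1,0)\otimes\ell .
\end{equation}
Let $u$ have the coordinates $u_j^1=2^{1-j}$ for $j\ge1$, and all others zero. As $\psi(u)=0$, the operator $\Theta:=I+u\otimes\psi$ has the inverse $I-u\otimes\psi$. We define
\[
A:=\Theta B\Theta^{-1}.
\]
The scalar matrix $A-B$ has rank at most two and exponentially decaying entries. So $A$ is band-dominated and rich.

{\sl Step 3: its resolvent norm.} The space $\ell^1(\Z,Z)$ is the $\ell^1$-sum of the site $0$ and the subspace $\{z_0=0\}$. We can therefore treat these two separately.

Let $z$ be a unit vector at the site $0$, with coordinates $z^1,\dots,z^m$. Then $\Theta^{-1}z=z$. By \eqref{eq:cols} and \eqref{eq:RB}, $(B-\lambda)^{-1}z=(x,0)$ with $x=\eta^{-1}\omega_1z^1+\sum_{i\ge2}\omega_iz^i$. So $(A-\lambda)^{-1}z$ vanishes at the sites $j\le0$, and at $j\ge1$ it equals
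\[
\big(2^{1-j}z^1/\eta,\ x_j,\ 0,\dots,0\big).
\]
If $r<2^{-m}$ and $\eta$ is small, then $|x_j|\le2^{1-j}/\eta$. By \eqref{eq:Z}, the entry at $j$ has norm at most $2^{1-j}/\eta$. Equality holds for all $j\ge1$ if $z=(s,0,\dots,0)$. Hence the resolvent, restricted to the site $0$, has norm exactly $2/\eta$.

If $z_0=0$, then $\Theta^{-1}z$ also vanishes at the site $0$. So $|\ell(\Theta^{-1}z)|\le Cr\|z\|$, and \eqref{eq:RB} gives
\begin{equation}\label{eq:rest}
\|(A-\lambda)^{-1}z\|\le(C+Cr/\eta)\|z\|\le\|z\|/\eta
\end{equation}
for small $r$ and $\eta$. Fix such values. Then $\|(A-\lambda)^{-1}\|=2/\eta$ on $\D_r$.

{\sl Step 4: its finite sections.} For $n\ge m$, put $\Theta_n=I+P_nu\otimes\psi$. Since $T^\top$ increases indices, $P_nB(I-P_n)u=0$. It follows that $A_n=\Theta_nB_n\Theta_n^{-1}$.

Put $\theta=r^{1/m}<\frac12$. The tails $(I-P_n)(\omega_i,0)$ and $\ell(I-P_n)$ are $O(\theta^n)$, uniformly on $\D_r$. Truncating the equations behind \eqref{eq:cols} and using the bound on $R_n'$, we get
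\[
R_n'(0,e_i)=P_n(\omega_i,0)+O(\theta^n),\qquad\psi R_n'=\ell P_n+O(\theta^n).
\]
So, for large $n$, formula \eqref{eq:SM} gives
\[
(B_n-\lambda)^{-1}=R_n'+(\eta^{-1}-1)\,P_n(\omega_1,0)\otimes\ell P_n+O(\theta^n).
\]
On $\{z_0=0\}$, the bound \eqref{eq:rest} therefore holds for $A_n$ up to $O(\theta^n)$. For unit vectors $z$ at the site $0$, we have $(A_n-\lambda)^{-1}z=P_n(A-\lambda)^{-1}z+O(\theta^n)$. Summing the bounds of Step 3 over $1\le j\le n$ yields
\[
\|(A_n-\lambda)^{-1}\|=\frac{2-2^{1-n}}{\eta}+O(\theta^n),\qquad\lambda\in\D_r .
\]
This tends to $2/\eta$. Since $\theta<\frac12$, it is strictly smaller than $2/\eta$ for large $n$. So all assertions hold with $\eps=\eta/2$.
\end{proof}

\section{Plateaus for every $p$, and band operators over $\Z^2$}\label{sec:forest}

\begin{theorem}\label{thm:sharp}
Let $p\in[1,\infty]$.

{\bf a)} For some normed space $Y$ with $\dim Y\le4$, there is an operator on $\ell^p(\Z,Y)$ that has a plateau and is a band operator plus an exponentially decaying matrix of rank at most two.

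{\bf b)} For every $d\ge2$ and some normed space $Y$ with $\dim Y=10$, there is an operator on $\ell^p(\Z^d,Y)$ that has a plateau and bandwidth at most $3$.
\end{theorem}

For $p\in\{1,\infty\}$, part a) is contained in Theorem~\ref{thm:end}, with $W=\C$. By transposition, it remains to prove a) and b) for $2\le p<\infty$, and b) for $p=1$.

\subsection{Two forests}
Let $d\in\{1,2\}$, $\Gamma=\N^d$ and $o=(1,\dots,1)$. Give each site of $\Gamma$ exactly $m$ {\sl slots}, numbered $0,\dots,m-1$. Slot $0$ holds a {\sl leaf}, which is a node of level $0$. Every other slot is empty or holds an {\sl inner node}, of some level $k\ge1$. Each node has one parent, whose level is one higher. We require:
\begin{equation}\label{eq:child}
\text{every inner node has a child whose site is coordinatewise $\le$ its own.}
\end{equation}

{\bf The chain} ($d=1$, $m=2$). The site $k$ carries one inner node, of level $k$. Its parent is the inner node at $k+1$. All leaves are children of the inner node at $1$.
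\medskip

{\bf The road network} ($d=2$, $m=5$). This is a monotone variant of the H-tree layout from circuit design. Let $C_k$ be the set of odd positive multiples of $2^k$, so that $C_0,C_1,\dots$ partition $\N$. For $s\in C_k$, let $s^+$ be the next element of $C_{k+1}$ above $s$. Then $\sigma(s):=(s^+-s)/2^k$ is $1$ or $3$, and every element of $C_{k+1}$ is of the form $s^+$.

For each $k\ge0$ we build roads of $2^k$ inner nodes, indexed by $0\le i<2^k$.
\begin{itemize}\itemsep0mm
\item From each $(s,t)\in C_k\times C_k$, a horizontal road runs through the sites $(s+i\sigma(s),t)$. It leads to the vertical road starting at $(s^+,t)$.
\item From each $(s,t)\in C_{k+1}\times C_k$, a vertical road runs through the sites $(s,t+i\sigma(t))$. It leads to the horizontal road starting at $(s,t^+)$.
\end{itemize}
The parent of an inner node is the next node along these roads. For a leaf, round both coordinates up to odd numbers. Its parent is the first node of the horizontal road starting there. Levels are well defined: the horizontal roads of generation $k$ start at level $2^{k+1}-1$ and the vertical ones at level $3\cdot2^k-1$. Condition \eqref{eq:child} holds, and every node is within distance $3$ of its parent.

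It remains to count the nodes at a site $(s,t)$. A horizontal road through it has the generation $k$ determined by $t\in C_k$. Within that row, the roads start $2^{k+1}$ apart and are shorter than $3\cdot2^k$. So at most two of them meet the site. In the same way, $s$ determines the generation of a vertical road, and at most two of those meet the site. Hence four slots suffice for the inner nodes.

\subsection{The operators}
Fix $\rho\in(0,1)$, and let $\mu$ be the probability measure on $\Gamma$ with $\mu_j$ proportional to $\rho^{|j|_1}$. Give every slot the weight of its site. Let $H_q$ be the corresponding $L^q$ space of functions on the slots. Transposes refer to the weighted bilinear pairing $\langle\cdot,\cdot\rangle$.

Let $(Tx)(\nu)$ be the value of $x$ at the parent of $\nu$, and let $Tx=0$ on empty slots. In both forests, the total weight of the children of a node is at most a constant times its own weight. So $T$ is bounded on $H_1$ and $H_\infty$, and hence $T$ and $T^\top$ are bounded on every $H_q$.

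The operator $T^\top T$ is diagonal. Its entry at a node is the total weight of the children divided by the weight of the node, and it vanishes on empty slots. By \eqref{eq:child}, the entry is at least $1$ at every inner node. This remains true if $T$ is replaced by any of its finite sections.

For an operator $L$ on functions on the leaves, let $E[L]$ act as $L$ on the leaves, as $0$ on the inner nodes and as $I$ on the empty slots. Put $A[L]:=\bA(T,E[L])$. Then
\begin{equation}\label{eq:M0}
E[L]+T^\top T=L\oplus D\quad\text{with a diagonal operator }D\ge1,
\end{equation}
and likewise for the finite sections. For $|\lambda|<1$, let $\omega$ be $\lambda^k$ on the nodes of level $k$ and $0$ on empty slots. Let $\one$ be the indicator of the leaves. Then
\begin{equation}\label{eq:omega}
T\omega=\lambda\omega,\qquad E[L]\omega=L\one .
\end{equation}

We regard $A[L]$ as an operator on $X_q:=L^q(\Gamma,\mu;Y)$, where $Y=\C^m\times\C^m$ is normed below. Multiplication by $\mu_j^{1/p}$ identifies $X_p$ isometrically with $\ell^p(\Gamma,Y)$. We extend the operator by the identity to $\Z^d$, and for $d>2$ from $\Z^2\subset\Z^d$ to $\Z^d$. This adds a direct summand whose resolvent norm is at most $2$ on $\D_{1/2}$, which will be harmless.

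All operators $L$ in our final examples have bandwidth $1$. For the road network, $A[L]$ then has bandwidth at most $3$. For the chain, it is a band operator plus two terms of rank one, coming from $T$ and $T^\top$. On $\ell^p$, their entries are $(\mu_j/\mu_1)^{1/p}$ and $(\mu_j/\mu_1)^{1/p'}$. These decay exponentially if $1<p<\infty$.

Finally, for $j\ne o$, let $\pi j$ be obtained by lowering by one the first coordinate of $j$ that exceeds $1$. On the leaves, put $(Vx)_j=x_{\pi j}$ for $j\ne o$, and $(Vx)_o=0$. Each site has at most two preimages under $\pi$. So, for $1\le q<\infty$,
\begin{equation}\label{eq:V}
\|V\|_q\le(2\rho)^{1/q},\qquad\|V^\top\|_q\le(2\rho)^{1-1/q},\qquad(I-V)\one=\delta_o,\qquad V^\top\delta_o=0 .
\end{equation}
Here $\delta_o$ is the indicator of the leaf at $o$. We write $P_o$ for multiplication by $\delta_o$.

\subsection{First: $2\le p<\infty$}
Give $Y$ the norm $\|(x,y)\|^2=|x|_\infty^2+|y|_1^2$. Write $x=(x^0,x')$ and $y=(y^0,y')$, where the superscript $0$ marks the leaf. On $X_p$ put
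\[
u:=(\omega,0),\qquad\xi:=(0,\one),\qquad\psi(x,y):=\langle\one,x\rangle,\qquad\ell(x,y):=\langle\omega,y\rangle .
\]
For $|\lambda|<1$ we have $\|u\|_q=\|\xi\|_q=1$ and $\psi(u)=\ell(\xi)=1$. The next lemma shows that the norm of $u\otimes\ell$ does not react at all to certain perturbations.

\begin{lemma}\label{lem:flat}
There is $\delta=\delta(p)\in(0,\frac12]$ with the following property. If $|\lambda|\le\delta$, and $G$ has norm at most $\delta$ on both $X_2$ and $X_p$ and satisfies $G\xi=0$ and $\psi G=0$, then $\|u\otimes\ell+G\|_{X_p}=1$.
\end{lemma}
\begin{proof}
Let $a\in Y$ be any vector with $x^0=1$, $|x'|_\infty\le\frac12$ and $y=0$. Let $b\in Y$ be the vector with $y^0=1$ and all other coordinates zero. We claim that, for all $z=(x,y)\in Y$,
\begin{align}
\|a+z\|^p&\le1+p\,\re x^0+C\big(\|z\|^2+\|z\|^p\big),\label{eq:cost}\\
\|b+z\|^p&\ge1+p\,\re y^0+c\big(|y'|_1+\|z\|^2+\|z\|^p\big),\label{eq:gain}
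\end{align}
where $C,c>0$ depend only on $p$.

If $\|z\|\le\frac14$, then $\|a+z\|^2=|1+x^0|^2+|y|_1^2$, and \eqref{eq:cost} follows from Taylor's formula. If $\|z\|>\frac14$, it follows from the triangle inequality.

For \eqref{eq:gain}, use $|1+y^0|\,|y'|_1\ge|y'|_1-\frac12\big(|y^0|^2+|y'|_1^2\big)$ to obtain
\[
\|b+z\|^2=|x|_\infty^2+\big(|1+y^0|+|y'|_1\big)^2\ \ge\ 1+2\,\re y^0+|y'|_1+\tfrac14\|z\|^2 .
\]
Together with $t^{p/2}\ge1+\frac p2(t-1)$, this proves \eqref{eq:gain} for $z$ in any bounded set. For large $\|z\|$, use $\|b+z\|^p\ge(\|z\|-1)^p$ instead.

Now put $S=u\otimes\ell+G$. Since $S\xi=u$, we have $\|S\|\ge1$. Let $z=(x,y)\in X_p$ satisfy $\int y^0\,d\mu=0$. Then, for $q\in\{2,p\}$,
\[
|\ell(z)|\le\delta\int|y'|_1\,d\mu\le\delta\|z\|_q,\qquad\|Sz\|_q\le2\delta\|z\|_q,\qquad\psi(Sz)=\ell(z).
\]
Apply \eqref{eq:cost} at every site to $S(\xi+z)=u+Sz$, apply \eqref{eq:gain} to $\xi+z$, and integrate:
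\begin{align*}
\|S(\xi+z)\|_p^p&\le1+p\delta\int|y'|_1\,d\mu+4C\delta^2\big(\|z\|_2^2+\|z\|_p^p\big),\\
\|\xi+z\|_p^p&\ge1+c\int|y'|_1\,d\mu+c\big(\|z\|_2^2+\|z\|_p^p\big).
\end{align*}
For small $\delta$, it follows that $\|S(\xi+z)\|_p\le\|\xi+z\|_p$. Scalar multiples of such vectors $\xi+z$ are dense in $X_p$, so $\|S\|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp} for $2\le p<\infty$]
Use the chain for a) and the road network for b). On the leaves, put
\[
L':=(I-V)^\top(I-V),\qquad L:=L'-P_o,\qquad\Pi x:=\langle\one,x\rangle\one .
\]
Since $V^\top V$ is diagonal, $L$ has bandwidth $1$. It is symmetric, and $L\one=0$ by \eqref{eq:V}.

Let $q\in\{2,p\}$. As $\rho\to0$, we have $L'\to I$ in norm by \eqref{eq:V}. We also have $\Pi-P_o\to0$, because $\|\one-\delta_o\|\to0$ in both $L^q(\mu)$ and $L^{q'}(\mu)$. Fix $\rho$ so that $L'$ and $L+\Pi$ are within $\frac12$ of $I$ for both values of $q$. For $\eta>0$, put
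\[
A:=A[L+\eta I],\qquad A':=A[L'+\eta I],\qquad\widehat A:=A[L+\Pi+\eta I]=A+\xi\otimes\psi .
\]
The inverses of $L+\Pi+\eta I$ and of all finite sections of $L'+\eta I$ have norm at most $2$. By \eqref{eq:M0} and Lemma~\ref{lem:block}, there are $r_0$ and $C$, {\sl independent of $\eta$ and $n$}, such that $\widehat R:=(\widehat A-\lambda)^{-1}$ and $(A_n'-\lambda)^{-1}$ have norm at most $C$ on $X_2$ and $X_p$ for $\lambda\in\D_{r_0}$.

By \eqref{eq:omega} and the symmetry of $L$, we have $(A-\lambda)u=\eta\xi$ and $\ell(A-\lambda)=\eta\psi$. Hence $\widehat R\xi=u/(1+\eta)$ and $\psi\widehat R=\ell/(1+\eta)$. Now \eqref{eq:SM} gives
\[
(A-\lambda)^{-1}=\frac1\eta\big(u\otimes\ell+G\big),\qquad G:=\eta\Big(\widehat R-\frac{u\otimes\ell}{1+\eta}\Big).
\]
Here $G\xi=0$ and $\psi G=0$. Moreover, $\|G\|\le\eta(C+1)$ on $X_2$ and $X_p$.

Choose $r=\min(r_0,\delta)$ and $\eta=\delta/(C+1)$. By Lemma~\ref{lem:flat}, $\|(A-\lambda)^{-1}\|=1/\eta$ on $\D_r$. The operators $A$ and $A'$ differ in one entry, and $C\le1/\eta$. So Lemma~\ref{lem:loc} gives \eqref{eq:plateau} with $\eps=\eta$.
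\end{proof}

\subsection{Now: $p=1$}
\begin{proof}[Proof of Theorem~\ref{thm:sharp} b) for $p=1$]
Use the road network, $\rho=\frac14$ and the norm $\|(x,y)\|=|x|_\infty+|y|_1$ on $Y$. Put $A':=A[I-V]$. By \eqref{eq:V}, \eqref{eq:M0} and Lemma~\ref{lem:block}, the resolvent $R'(\lambda)$ of $A'$ and those of its finite sections are bounded by some $C$ on a disc $\D_{r_0}$.

This time, put $\xi:=(0,\delta_o)$, and let $\psi(x,y)$ be the value of $x$ at the leaf $o$. By \eqref{eq:omega} and \eqref{eq:V}, $R'(\lambda)\xi=u=(\omega,0)$. For $0<\eta<1$, define
\[
A:=A'-(1-\eta)\,\xi\otimes\psi=A[I-V-(1-\eta)P_o].
\]
Then \eqref{eq:SM} gives
\[
(A-\lambda)^{-1}=R'(\lambda)+(\eta^{-1}-1)\,u\otimes\psi R'(\lambda).
\]

The space $X_1$ is the $\ell^1$-sum of $\C\xi$ and the subspace $X^0$ of all $(f,g)$ for which $g$ vanishes at the leaf $o$. We have $(A-\lambda)^{-1}\xi=u/\eta$, with $\|u\|=1$ and $\|\xi\|=\mu_o$. So the resolvent has norm $1/(\eta\mu_o)$ on $\C\xi$.

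By \eqref{eq:solve}, $\psi R'(0)(f,g)$ is the value of $g$ at the leaf $o$. Indeed, $T^\top f$ vanishes on the leaves, and $(Vx)_o=0$ for all $x$. Hence $\psi R'(\lambda)=O(|\lambda|)$ on $X^0$. For $\lambda\in\D_r$, the norm of the resolvent on $X^0$ is thus at most $C+C'r/\eta$, with $C'$ independent of $r$ and $\eta$. For small $r$ and $\eta$, this is at most $1/\eta$.

Therefore $\|(A-\lambda)^{-1}\|=1/(\eta\mu_o)\ge C$ on $\D_r$, and Lemma~\ref{lem:loc} completes the proof.
\end{proof}

\begin{remark}
{\bf a)} For a given sequence, \eqref{F} can fail for only countably many $\eps$. By the proof of Lemma~\ref{lem:max} a), each exceptional value $1/\eps$ is the maximum of $N$ on a disc with rational centre and radius.

{\bf b)} Two classification problems remain open. For $1<p<\infty$, we have not determined which finite-dimensional spaces $Y$ admit a band-dominated operator with a plateau. For $p\in\{1,\infty\}$ and $\dim Y=\infty$, Theorem~\ref{thm:end} gives a sufficient condition and a family of counterexamples, but not an equivalence.
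\end{remark}

\end{document}
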